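# An Iterated-Logarithm Hierarchy for Quickest Linear Search With Multiple Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Infinitely many ordered sequences are each generated by one of two known distributions $F_0$ and $F_1$, whose log-likelihood ratio has finite variance. A sequence generated by $F_1$ is to be found by $k$ probes that sample in parallel and only move forward, at cost $c$ per time step. We determine the worst-case factor by which noise increases the Bayesian cost, apart from an additive confirmation cost $O(c\log(1/c))$. Suppose that each probe may visit every sequence, $k$ is fixed and $c\to0$. Over non-homogeneous Markov correlation structures, the factor is asymptotically the $2k$-fold iterated logarithm of $1/c$, divided by $D_{\rm KL}(f_0\|f_1)$. Over arbitrary correlation structures, for $k\ge2$, the logarithm is iterated only $k$ times. Over stationary structures the factor is bounded. Two consequences follow for the model of Heydari, Tajer and Poor. On one fixed Markov chain, every additional interleaved probe lowers the optimal cost by an unbounded factor. On another, their non-homogeneous switching rule has delay at least a power of $1/c$, while the optimal delay is polylogarithmic.

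***Index Terms*—** Correlated sequences, iterated logarithm, lower bounds, parallel sampling, quickest search.

## I. INTRODUCTION

A linear search examines data streams in a fixed order and never returns to a discarded one. Discarding quickly saves samples but risks losing a desired stream. If desired streams keep arriving at a steady rate, such a loss is cheap. If they become scarcer along the line, the search must slow down. A second probe offers another option: it can follow the first and check its work. This paper determines how costly the forward constraint can be, and how much of that cost each additional probe removes.

For independent streams with a common prior $\pi$, Lai *et al.* [2] showed that a CUSUM test is the optimal forward procedure. Malloy, Tang and Nowak [3] showed that, for fixed distributions, the delay at small error probability $\delta$ has order $1/\pi+\log(1/\delta)$. In that setting the freedom to return brings no benefit [4].

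Heydari, Tajer and Poor [1] introduced linear search over streams whose distributions follow a Markov chain, which may be non-homogeneous. They state that a switching threshold computed from the local transition probabilities is asymptotically optimal [1, Th. 6]. They bound the delay in terms of the smallest marginal prior [1, Th. 8], which gives no information when the priors approach zero. They also formulate a search with several interleaved probes [1, Sec. VI], but do not quantify its gain.

Iterated logarithms are known to govern the number of *rounds of adaptivity* in noisy computation. See Newman [5] and Goyal and Saks [6] for the OR function, and Agarwal *et al.* [7] for coin tossing. Our procedure borrows from that literature the idea of a cascade of increasingly reliable tests. The constraint here is different, since our procedures may adapt after every sample. It also differs from the streaming constraint of Assadi and Wang [8], under which one stored coin already gives the optimal order of sample complexity. In noiseless parallel box search, $k$ coordinated searchers give a speedup of essentially $k$ [9].

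Our main results are summarized below. The factor multiplies a benchmark that is within a factor of two of the noiseless cost, and $\ell_p$ is the $p$-fold iterated logarithm of $1/c$. The table assumes that $k$ is fixed, $c\to0$, and each probe may visit every sequence.

| Correlation structure | Worst-case factor with $k$ probes |
|---|---|
| Stationary | $O(1)$ |
| Non-homogeneous Markov | $(1+o(1))\,\ell_{2k}/D_{\rm KL}(f_0\Vert f_1)$ |
| Arbitrary, $k\ge2$ | $(1+o(1))\,\ell_{k}/D_{\rm KL}(f_0\Vert f_1)$ |

The upper bounds (Section III) hold for every law in each class. The lower bounds (Section IV) hold even if the probes share all their data, skip sequences, and may declare any sequence. Section V transfers the hierarchy to the interleaved model of [1]. Section VI shows that [1, Th. 6] fails without a further assumption on the chain.

## II. PROBLEM FORMULATION

### A. Data Model

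Sequence $i\in\{1,2,\dots\}$ has a label $T_i\in\{0,1\}$. Given the labels, all samples are independent, and those of sequence $i$ have density $f_{T_i}$. The joint law of the labels is known. It is *Markov* if, as in [1], the labels form a Markov chain with

$$\mathsf P(T_1=1)=\epsilon,\qquad \mathsf P(T_{i+1}=1\mid T_i=j)=\epsilon^i_j .$$

Throughout, $F_0\ne F_1$ are mutually absolutely continuous, and $\log(f_1/f_0)$ has finite variance under both. We write $D_0=D_{\rm KL}(f_0\|f_1)$. The letter $C$ denotes constants that depend only on $F_0,F_1$ and may change from line to line.

### B. Sampling Model

At each time $t=1,2,\dots$, each of $k$ probes takes one sample from its current sequence. At a stopping time $\tau$ the procedure declares an index $d$. All decisions may use all past samples and independent randomness. We distinguish three classes of procedures.

1. *Interleaved*, as in [1, Sec. VI]: probe $j$ starts at sequence $j$, and after each sample it stays or advances by $k$.
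2. *Tandem*: all probes start at sequence 1, and after each sample each stays or advances by one.
3. *Forward*: the position of each probe is any nondecreasing function of time.

In the first two classes, $d$ must be a sequence sampled at time $\tau$. In the third, which contains both, $d$ is unrestricted. For $k=1$, the first two classes coincide with the linear search of [1].

### C. Performance Criterion

For $c\in(0,1/e]$, the cost of a procedure is

$$\mathsf P(T_d=0)+c\,\mathsf E\{\tau\}.$$

Its infima over the three classes are denoted by $R^{\rm int}_k(c)$, $R_k(c)$ and $R^{\rm fw}_k(c)$, respectively. Let $L=\inf\{i:T_i=1\}$, let $S(x)=\mathsf P(L>x)$, and define the benchmark

$$B(c)=\mathsf E\{\min(cL,1)\}=\int_0^1S(v/c)\,dv. \tag{1}$$

A tandem procedure either errs or has $\tau\ge L$, so $R_k(c)\ge B(c)$, even without noise. Without noise, one probe attains cost at most $2B(c)$ by giving up at time $\lfloor1/c\rfloor$. A change of variables gives

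$$\int_0^1S\Big(\frac{v}{c\rho}\Big)dv\le\rho B(c)\qquad\text{for }\rho\ge1. \tag{2}$$

For $x\ge1$, set $\ell_0(x)=x$ and $\ell_{p+1}(x)=\max\{1,\log\ell_p(x)\}$. Let $\log^*x$ be the least $p$ with $\ell_p(x)=1$. We abbreviate $\ell_p=\ell_p(1/c)$.

## III. ACHIEVABLE PERFORMANCE

### A. Search Procedure

Each probe runs its own series of sequential probability ratio tests. The first probe is fast and unreliable, and later probes are slower and more reliable. The parameters $a_1,\dots,a_k$ and $g_1,g_2,\dots$ are required to satisfy

$$1\le a_1\le \frac1c,\quad a_{j+1}\ge a_j+1,\quad k\le \frac1c,\quad g_i\ge0,\quad \sum_ig_i\le2\log\frac1c. \tag{3}$$

> **Algorithm 1** Tandem Search
>
> 1. Set $b=4\log(1/c)$ and $M=\lceil a_1/(cD_0)\rceil$.
> 2. At each time, every probe updates the log-likelihood ratio $W$ of its own samples from its current sequence.
> 3. If some probe has $W\ge b$ (an *alarm*), stop and declare its sequence.
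> 4. If probe $j$ is on sequence $i$ and has $W\le-(a_j+g_i)$, it *rejects* that sequence and moves to the next.
> 5. If there is no alarm by time $M$, stop and declare the last sequence sampled by probe 1.

We may give each probe an independent supply of samples from each sequence. The test of probe $j$ on sequence $i$ is then defined whether or not it is reached. Let $K_j$ be the first index $i$ with $T_i=1$ whose test by probe $j$ ends in an alarm, with $K_j=\infty$ if there is none. Define

$$\rho_j=\frac{a_j}{a_1},\qquad \Gamma=\mathsf E\Big\{\min\Big(1,\;c\min_j\rho_jK_j\Big)\Big\}.$$

**Lemma 1:** Under (3), the cost of Algorithm 1 is at most

$$\Big(\frac{a_1}{D_0}+C\Big)\Gamma+Cc\log\frac1c .$$

If each of the first $M$ tests of every probe is preceded by a prescribed number of idle steps, at most $m$, the bound holds with first factor $a_1/D_0+C(m+1)$.

*Proof:* See Appendix A. ∎

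### B. Performance Analysis

Under Markov correlation, a missed sequence costs less because the chain can produce another desired one. To quantify this, define

$$\tilde S(x)=\max\{S(x),c\},\qquad u_i=\log\frac{\tilde S(i-1)}{\tilde S(i)} .$$

Then $u_i\ge0$ and $\sum_iu_i\le\log(1/c)$.

**Lemma 2:** For Markov labels and any $y_1,\dots,y_n\in(0,1]$,

$$\mathsf E\Big\{\prod_{i=1}^n\big(y_ie^{-u_i-u_{i+1}}\big)^{T_i}\Big\}\le\exp\Big(-\sum_{i=1}^n(1-y_i)u_i\Big).$$

*Proof:* See Appendix B. ∎

**Theorem 1 (Upper Bound):** For all $k\ge1$ and $c\in(0,1/e]$,

$$R_k(c)\le\Big(\frac{\varphi}{D_0}+C\Big)B(c)+Cc\log\frac1c, \tag{4}$$

where one may take

1. $\varphi=\ell_{2k}+\log\ell_{2k}$ for Markov labels;
2. $\varphi=\ell_k$ for arbitrary labels;
3. $\varphi=1$ for stationary labels.

*Proof:* See Appendix C. ∎

The constant in (4) depends neither on $k$ nor on the law of the labels.

## IV. LOWER BOUNDS

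### A. Two Examples

Fix an integer $r\ge1$.

*Example 1:* The labels are independent, with $\mathsf P(T_i=1)=1/(i+r)$. This is a Markov law with all parameters in $(0,1)$.

*Example 2:* Exactly one label equals 1, and its position satisfies $\mathsf P(L>i)=r/(i+r)$.

In both examples $S(i)=r/(i+r)$. Hence they have the same benchmark, and (1) gives

$$0\le B(c)-rc\log\Big(1+\frac1{rc}\Big)\le c. \tag{5}$$

**Theorem 2 (Lower Bound):** Let $c\in(0,1/e]$ and $1\le r\le c^{-1/2}$. In Example 1, for all $k\ge1$,

$$R^{\rm fw}_k(c)\ge\Big(\frac{\ell_{2k}}{D_0}-C\ell_{2k}^{2/3}\Big)B(c).$$

In Example 2, for all $k\ge2$,

$$R^{\rm fw}_k(c)\ge\Big(\frac{\ell_{k}}{D_0}-C\ell_{k}^{2/3}\Big)B(c).$$

*Proof:* See Appendix D. ∎

Thus the leading coefficient in (4) cannot be lowered for Markov labels, nor for arbitrary labels when $k\ge2$.

The following heuristic explains the two rates. A probe that spends about $a$ samples per sequence misses a desired sequence with probability about $e^{-D_0a}$. Suppose that the next probe is $V$ times slower. In Example 2 a miss multiplies the delay by $V$, so $D_0a$ must be about $\log V$. In Example 1, misses between the two probes multiply the probability that the search is still running by about $\exp(e^{-D_0a}\log V)$. There $D_0a$ need only be about $\log\log V$.

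### B. Delay and Number of Probes

**Corollary 1 (Expected Delay):** Let $r=1$ and fix $k$. As $\delta\to0$, the least expected delay among tandem procedures, or among forward procedures, with error probability at most $\delta$ is

$$(1+o(1))\,\frac{\log(1/\delta)\;\ell_p(1/\delta)}{D_0}.$$

Here $p=2k$ in Example 1, and $p=k$ in Example 2 with $k\ge2$.

*Proof:* By Theorems 1 and 2 and (5), both optimal costs are $(1+o(1))c\log(1/c)\ell_p/D_0$. Taking $c=\delta$ gives the lower bound on the delay. For the upper bound, take $c=\delta/\log^2(1/\delta)$ and an asymptotically optimal procedure. Its cost, and hence its error probability, is eventually below $\delta$. Its delay is at most its cost divided by $c$. ∎

**Corollary 2 (Number of Probes):** Let $r=1$ and let $k$ depend on $c$. In Example 1, $R_k(c)=O(B(c))$ as $c\to0$ if and only if $k\ge\frac12\log^*(1/c)-O(1)$. In Example 2, the condition is $k\ge\log^*(1/c)-O(1)$.

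*Proof:* Theorems 1 and 2 are uniform in $k$, and $\ell_p$ stays bounded exactly when $p\ge\log^*(1/c)-O(1)$. For $k=1$ in Example 2, use $R_1\ge R_2$. ∎

*Remark 1:* A single probe that may jump freely in both directions can simulate $k+1$ probes, with delay multiplied by $k+1$. By Corollary 1, it beats any fixed number of forward probes by an unbounded factor, even though the labels in Example 1 are independent.

## V. MULTIPLE SAMPLING WITH INTERLEAVED PROBES

Interleaved probes never visit the same sequence. Correlation nevertheless lets one probe check the work of another, because neighboring labels can be nearly identical.

**Theorem 3 (Interleaved Hierarchy):** There are a Markov law with all parameters $\epsilon,\epsilon_j^i\in(0,1)$ and a constant $\gamma>0$ such that, for every fixed $k\ge1$,

$$R_k^{\rm int}(c)=(1+o(1))\,\frac{\gamma}{D_0}\,c\log\frac1c\;\ell_{2k}\qquad(c\to0).$$

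In particular, $R^{\rm int}_k(c)/R^{\rm int}_{k+1}(c)\to\infty$ for every $k$.

*Proof:* See Appendix E. ∎

Charging for each sample instead of each time step changes the cost by a factor of at most the number of probes. The gain from an additional probe therefore remains unbounded under that accounting.

## VI. LOCAL SWITCHING RULES

The single-probe procedure of [1, Sec. IV] leaves sequence $i$ as soon as its posterior probability of label 1 falls below

$$\pi^*_{L,i}=\frac{\epsilon_0^i}{1-(\epsilon_1^i-\epsilon_0^i)}.$$

It stops when this posterior reaches $\pi^*_{U,i}$, the level at which the cost of stopping equals the optimal cost of continuing.

**Theorem 4 (Local Rule):** Consider Example 1 with $r=1$, and let $\beta=\int_{\{f_1<f_0\}}f_1\in(0,1)$. As $c\to0$:

1. Every single-probe linear search with switching thresholds $\pi^*_{L,i}$ has cost at least $c^{1-\beta+o(1)}$, whatever its stopping rule.
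2. With stopping thresholds $\pi^*_{U,i}$, its expected delay is at least $c^{-\beta+o(1)}$.

*Proof:* See Appendix F. ∎

By Theorem 1, the Bayes-optimal procedure on this chain has vanishing error probability and delay $O(\log(1/c)\log\log(1/c))$. The ratio of the two delays thus tends to infinity, rather than to one as stated in [1, Th. 6]. The example does not concern the homogeneous results of [1].

## VII. CONCLUSION

We have determined the worst-case price of noise in tandem search, including its leading constant, for every fixed number of probes under Markov correlation and for two or more probes under arbitrary correlation. In this worst-case sense, the Markov property is worth exactly a doubling of the number of probes. The Markov hierarchy also occurs with interleaved probes on a single fixed chain. It requires non-stationarity: for stationary labels, one probe is already within a constant factor of the benchmark, apart from the cost of confirmation.

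## APPENDIX A: PROOF OF LEMMA 1

Consider a test with thresholds $-a$ and $b$, where $a\ge1$, and let $\sigma$ be its duration. In this appendix, subscripts indicate the label of the tested sequence.

Lorden's inequality [11] states that a random walk with i.i.d. increments $X$ of positive mean has expected overshoot at most $\mathsf E\{(X^+)^2\}/\mathsf E\{X\}$ over any nonnegative level. With Wald's identity and likelihood ratio bounds [10], this gives

$$\mathsf E_0\{\sigma\}\le\frac a{D_0}+C,\quad \mathsf E_1\{\sigma\}\le Cb,\quad \mathsf P_0(\text{alarm})\le e^{-b},\quad \mathsf P_1(\text{reject})\le e^{-a}. \tag{6}$$

Consequently $\mathsf E_1\{\sigma\mid\text{alarm}\}\le Cb$. A change of measure also gives

$$\mathsf E_1\{\sigma;\text{reject}\}\le e^{-a}\mathsf E_0\{\sigma\}\le Cae^{-a}. \tag{7}$$

Let $\sigma_{ij}$ be the duration of the test of probe $j$ on sequence $i$. Let $\mathcal G$ be generated by the labels and by the outcomes (alarm or reject) of all tests on sequences with label 1. Each $K_j$ is $\mathcal G$-measurable. Define

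$$\Xi=\sum_j\ \sum_{i<K_j,\;T_i=1}\mathsf E\{\sigma_{ij}\mid\mathcal G\}.$$

A test on a sequence with label 1 ends in an alarm with probability above $1/2$. So the expected number of such sequences up to $K_j$ is at most 2. Since $ae^{-a}$ decreases for $a\ge1$, (7) and (3) yield

$$\mathsf E\{\Xi\}\le C\sum_ja_je^{-a_j}\le C.$$

We have $\tau\le M$, and $\tau\le\sum_{i\le K_j}\sigma_{ij}$ for every $j$. Therefore

$$\mathsf E\{\tau\mid\mathcal G\}\le\min\Big(M,\ \min_j\Big(\frac{a_j}{D_0}+C\Big)K_j\Big)+\frac{\sum_ig_i}{D_0}+Cb+\Xi. \tag{8}$$

Now $a_j/D_0+C\le\rho_j(a_1/D_0+C)$ and $cM\le a_1/D_0+C$. Hence

$$c\,\mathsf E\{\tau\}\le\Big(\frac{a_1}{D_0}+C\Big)\Gamma+Cc\log\frac1c .$$

An error requires a false alarm or expiry of the deadline. A false alarm has probability at most $kMe^{-b}\le Cc$. The deadline is reached with probability at most $\mathsf E\{\tau\}/M\le(D_0/a_1)\,c\,\mathsf E\{\tau\}$. Adding these terms proves the bound. Idle steps add at most $mK_j$ to the term for probe $j$ in (8), which proves the last assertion. ∎

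## APPENDIX B: PROOF OF LEMMA 2

Set $T_0=0$, $h_1=\epsilon$, and $h_i=\epsilon_0^{i-1}$ for $i\ge2$. Since $S(i)=(1-h_i)S(i-1)$, we have $1-h_i\le e^{-u_i}$. Define

$$\Phi_n=e^{u_{n+1}T_n}\prod_{i=1}^ne^{(1-y_i)u_i}\big(y_ie^{-u_i-u_{i+1}}\big)^{T_i},\qquad\Phi_0=1 .$$

Writing $u,y,h$ for $u_n,y_n,h_n$, we have

$$\Phi_n/\Phi_{n-1}=e^{-uT_{n-1}}\,e^{(1-y)u}\,(ye^{-u})^{T_n}.$$

If $T_{n-1}=1$, this ratio is at most one. If $T_{n-1}=0$, its mean given the earlier labels is $e^{(1-y)u}(1-h+hye^{-u})$. This expression is nonincreasing in $h$, and $h\ge1-e^{-u}$. It is therefore at most

$$e^{-yu}\big(1+y(1-e^{-u})\big)\le e^{-yu}(1+yu)\le1 .$$

Thus $\mathsf E\{\Phi_n\}\le1$. Dropping the factor $e^{u_{n+1}T_n}\ge1$ proves the lemma. ∎

## APPENDIX C: PROOF OF THEOREM 1

We apply Lemma 1, writing $\beta_j=e^{-a_j}$ and $\beta_0=1$.

*1) Markov labels.* We may assume $\ell_{2k}>1$. Otherwise, use only $k'$ probes, where $k'$ is the largest positive integer with $\ell_{2k'}>1$. Then $\ell_{2k'}\le e^e$, which is absorbed in $C$. If no such $k'$ exists, then $c\ge e^{-e}$ and stopping at once proves (4).

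Let $\lambda_j=\ell_{2(k-j+1)}$ for $1\le j\le k+1$. Then $\lambda_{j+1}=\exp(e^{\lambda_j})\ge2\lambda_j$ and $\lambda_{k+1}=1/c$. Choose

$$a_j=\lambda_j+\log\lambda_j,\qquad g_i=u_i+u_{i+1},$$

which satisfy (3).

For $v\in(0,1)$, put $n_j=\lfloor v/(c\rho_j)\rfloor$ and $n_{k+1}=0$. If $K_j>n_j$ for all $j$, then every $i\in(n_{j+1},n_j]$ with $T_i=1$ is rejected by probe $j$. Given the labels, these rejections are independent, with probabilities at most $\beta_je^{-g_i}$. Lemma 2 gives

$$\mathsf P(K_j>n_j\ \forall j)\le\prod_{j=1}^k\Big(\frac{\tilde S(n_j)}{\tilde S(n_{j+1})}\Big)^{1-\beta_j}=\prod_{j=1}^k\tilde S\Big(\frac v{c\rho_j}\Big)^{\beta_{j-1}-\beta_j}.$$

The left side integrates over $v\in(0,1)$ to $\Gamma$. The exponents on the right are positive and sum to $1-\beta_k$. Apply Hölder's inequality, giving the remaining weight $\beta_k$ to the constant function 1. By (2),

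$$\Gamma\le(B(c)+c)^{1-\beta_k}\prod_{j=2}^k\rho_j^{\beta_{j-1}}\le(B(c)+c)\exp\Big(\sum_{j=1}^k2\beta_j\log\lambda_{j+1}\Big).$$

The last step uses $\rho_j\le\lambda_j^2$ and $(B(c)+c)^{-1}\le\lambda_{k+1}$. Since $\beta_j\log\lambda_{j+1}=1/\lambda_j$, the exponent is at most $4/\lambda_1$. Thus

$$\Gamma\le(1+C/\lambda_1)(B(c)+c). \tag{9}$$

Lemma 1 now gives (4), because $a_1\le2\lambda_1\le2\log(1/c)$.

*2) Arbitrary labels.* As above, we may assume $\ell_k>1$. Choose $a_j=\ell_{k-j+1}$ and $g_i=0$. Then $\beta_{j-1}a_j=1$ for $j\ge2$, and $\beta_k=c$.

Condition on labels with $L<\infty$. The probability that $j$ is the least index with $K_j=L$ is at most $\beta_1\cdots\beta_{j-1}$. The probability that there is no such index is at most $c$. The event $L=\infty$ contributes equally to $\Gamma$ and $B(c)$. Hence

$$\Gamma\le B(c)\sum_{j=1}^k\rho_j\beta_1\cdots\beta_{j-1}+c\le\Big(1+\frac2{a_1}\Big)B(c)+c,$$

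and Lemma 1 gives (4).

*3) Stationary labels.* Use one probe, with $a_1=1$ and $g_i=0$. Suppose that exactly $m$ labels in $[1,x]$ equal 1. Among $m+1$ fixed disjoint subintervals of $\lfloor x/(m+1)\rfloor$ indices each, one then contains only zeros. By stationarity,

$$\mathsf P(K_1>x)\le\sum_{m\ge0}e^{-m}(m+1)\,S\Big(\frac x{m+1}\Big).$$

By (2), $\Gamma\le B(c)\sum_me^{-m}(m+1)^2\le CB(c)$. ∎

## APPENDIX D: PROOF OF THEOREM 2

We use a standard change of measure to the law $\mathsf P_0$ under which all labels are zero. We then bound the resulting functional along each sample path.

Renumber the sequences as $n=r,r+1,\dots$. In Example 1, sequence $n$ has prior $1/(n+1)$. In Example 2, it has prior $p_n=r/(n(n+1))$.

### A. Change of Measure

Generate all samples of each sequence in advance. Let $W_n(m)$ be the log-likelihood ratio of the first $m$ samples of sequence $n$, with $W_n(0)=0$. Let the probes keep sampling after $\tau$, under any forward rule. Denote by $N_n(t)$ the number of samples taken from sequence $n$ by time $t$, and set

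$$y_n(t)=\min_{0\le m\le N_n(t)}e^{W_n(m)}\in(0,1].$$

Define the nonincreasing function

$$z(t)=\prod_{n\ge r}\frac{n+y_n(t)}{n+1}\quad\text{(Example 1)},\qquad z(t)=\sum_{n\ge r,\ n\ne d}p_ny_n(t)\quad\text{(Example 2)}.$$

No index is excluded from the sum if $\tau=\infty$. Finally, put

$$H=\Big\lfloor\frac1{2c}\Big\rfloor,\qquad U=\frac1r\sum_{t=1}^Hz(t).$$

**Lemma 3:** Every forward procedure has cost at least $rc\,\mathsf E_0\{U\}$.

*Proof:* Given the labels, the history up to time $t$ has density $\prod_n\exp(T_nW_n(N_n(t)))$ with respect to $\mathsf P_0$. Its average over the labels is at least $z(t)$. Hence

$$\mathsf P(\tau>t)\ge\mathsf E_0\{z(t);\tau>t\}.$$

On $\{\tau=t\}$, restrict the average to labels with $T_d=0$. In Example 1 this replaces factor $d$ by $d/(d+1)\ge1/2$. In Example 2 it removes term $d$. In both cases,

$$\mathsf P(\tau=t,\,T_d=0)\ge\tfrac12\mathsf E_0\{z(t);\tau=t\}.$$

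The cost is therefore at least

$$\mathsf E_0\Big\{c\sum_{0\le t<\tau}z(t)+\tfrac12z(\tau)\mathbf 1(\tau<\infty)\Big\}.$$

As $z$ is nonincreasing and $cH\le1/2$, the quantity in braces is at least $c\sum_{t=1}^Hz(t)$. ∎

### B. Classification of the Sequences

Define the scales $\lambda_1,\dots,\lambda_k$ by

- $\lambda_1=\ell_{2k}$ and $\lambda_{j+1}=\exp(e^{\lambda_j})$ in Example 1;
- $\lambda_1=\ell_k-\log\ell_k$ and $\lambda_{j+1}=e^{\lambda_j}$ in Example 2.

We may assume that $\lambda_1$ exceeds a large constant depending only on $F_0,F_1$. Otherwise the theorem holds trivially after enlarging $C$. In particular, $\lambda_{j+1}\ge2\lambda_j$, $\lambda_j\ge j+1$ and $r\le H$.

In Example 1, $e^{\lambda_k}=\log(1/c)$. In Example 2, $\lambda_2=\ell_{k-1}/\ell_k$, and $e^{x/\ell_k}\le e^x/\ell_k$ for $x\ge\ell_k$. Since $k\ge2$, induction gives

$$\lambda_k\le\frac{\log(1/c)}{\ell_k}\le\frac{\log(1/c)}{\lambda_1}\qquad\text{(Example 2)}. \tag{10}$$

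Sort the probe positions at each time as $x_1(t)\ge\dots\ge x_k(t)$. Each $x_j$ is nondecreasing in $t$. Let $w_j(n)$ count the times $t\le H$ with $x_j(t)=n$. Set

$$\mathcal N=\{r,\dots,H\},\qquad \mu(A)=\sum_{n\in A}\frac1{n+2},\qquad V_j=\frac{\lambda_j-2\lambda_j^{2/3}}{D_0}.$$

With $E_{k+1}=\emptyset$, define for $1\le j\le k$

$$\begin{aligned}
E_j&=\{n\in\mathcal N:\ w_1(n)+\dots+w_j(n)\le V_j\},\\
G_j&=\{n\in\mathcal N:\ W_n(m)\ge-\lambda_j+\lambda_j^{2/3}\ \text{ for all }m\le V_j\},\\
A_j&=(E_j\setminus E_{j+1})\cap G_j .
\end{aligned}$$

Every element of $E_1$ lies in some $E_j\setminus E_{j+1}$. Therefore

$$\mu(\mathcal N)\le\mu(\mathcal N\setminus E_1)+\sum_j\mu(\mathcal N\setminus G_j)+\sum_j\mu(A_j). \tag{11}$$

Sequences beyond $x_1(t)$ have $y_n(t)=1$. In both examples this gives $z(t)\ge r/(x_1(t)+2)$. Summing over $t$ yields $U\ge\sum_nw_1(n)/(n+2)$, so

$$\mu(\mathcal N\setminus E_1)\le U/V_1. \tag{12}$$

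Under $\mathsf P_0$, the walk $W_n(m)+D_0m$ is centered. If $n\notin G_j$, this walk falls below $-\lambda_j^{2/3}$ within $V_j$ steps. Kolmogorov's maximal inequality bounds that probability by $CV_j\lambda_j^{-4/3}\le C\lambda_j^{-1/3}$. Thus

$$\mathsf E_0\Big\{\sum_j\mu(\mathcal N\setminus G_j)\Big\}\le C\lambda_1^{-1/3}\log\frac1c. \tag{13}$$

### C. The Main Inequality

A sequence in $A_j$ is sampled lightly by the first $j$ probes and, if $j<k$, heavily by the next. The early members of $A_j$ therefore delay that probe, and the later members stay unresolved for a long time.

**Lemma 4:** On every sample path, in both examples,

$$\sum_j\mu(A_j)\le\frac{2U}{\lambda_1^2}+\frac{10\log(1/c)}{\lambda_1}.$$

*Proof:* Fix $j$, and write $\lambda=\lambda_j$ and $y=\exp(-\lambda+\lambda^{2/3})$. We use the following consequence of the definitions:

$$n\in A_j\ \text{ and }\ \big(j=k\ \text{ or }\ x_{j+1}(t)<n\big)\quad\Longrightarrow\quad y_n(t)\ge y\qquad(t\le H). \tag{14}$$

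Indeed, only $x_1,\dots,x_j$ have then visited $n$, so $N_n(t)\le V_j$.

*Example 1.* Let $Q=\lceil\exp(e^\lambda/\lambda)\rceil$ and $q=\log Q$. Then

$$\lambda\le\frac{e^\lambda}\lambda\le q\le\frac{2e^\lambda}\lambda\le\frac{2\log(1/c)}\lambda .$$

If $j<k$, then $Q^2\le\lambda_{j+1}^{4/\lambda}\le V_{j+1}-V_j$. In that case $w_{j+1}(n)>Q^2$ for all $n\in A_j$.

For $s\ge0$, let $I_s$ be the set of integers in $[Q^s,Q^{s+1})$. Consider $s$ with $Q^{s+2}\le H$. Delete the $Q^s$ smallest elements of $A_j\cap I_s$, or all of them if there are fewer. The deleted elements have $\mu$-mass at most 1. Call the remainder $A'$, and suppose that it is nonempty.

If $j<k$, then $x_{j+1}$ spends more than $Q^{s+2}$ steps on the deleted elements. By monotonicity, $x_{j+1}(t)<\min A'$ for all $t\le Q^{s+2}$.

Now take $t\in I_{s+1}$. By (14), $y_n(t)\ge y$ on $A'$. The factors of $z(t)$ with $n\le t$ therefore have product

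$$\frac r{t+1}\prod_{n=r}^t\Big(1+\frac{y_n(t)}n\Big)\ge\frac{r\,y\,\mu(A')}{t+1}.$$

Only $x_1,\dots,x_j$ can have visited indices above $t$, so at most $jt$ of those indices have been visited. The remaining factors thus have product at least

$$\prod_{n=t+1}^{(j+1)t}\frac n{n+1}\ge\frac1{j+1}\ge\frac1\lambda .$$

Since $\sum_{t\in I_{s+1}}1/(t+1)\ge q/2$, we obtain

$$\frac1r\sum_{t\in I_{s+1}}z(t)\ge\frac{qy}{2\lambda}\,\mu(A')\ge\frac{e^{\lambda^{2/3}}}{2\lambda^2}\,\mu(A')\ge\lambda^2\mu(A').$$

This inequality is trivial if $A'$ is empty.

There are at most $(\log H)/q$ admissible values of $s$, and their time intervals $I_{s+1}$ are disjoint. Indices in $\mathcal N$ not covered by an admissible $I_s$ exceed $H/Q^2$, and have total mass at most $2q$. Hence

$$\mu(A_j)\le\frac U{\lambda^2}+\frac{\log H}q+2q\le\frac U{\lambda_j^2}+\frac{5\log(1/c)}{\lambda_j}.$$

Summing over $j$ proves the lemma in Example 1.

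*Example 2.* Now let $Q=e^\lambda/\lambda$. If $j<k$, then $Q\le V_{j+1}-V_j$, so $w_{j+1}(n)>Q$ on $A_j$.

For $s\ge0$ with $2^sQ\le H$, delete from $A_j\cap[2^s,2^{s+1})$ its $\lceil2^s/\lambda\rceil$ smallest elements, or all of them if there are fewer. Delete the index $d$ as well. The deleted mass is at most $1/\lambda+2^{1-s}$.

As before, monotonicity and (14) show that each remaining $n$ has $y_n(t)\ge y$ for $t\le2^sQ/\lambda$. Its term in $z$ contributes to $U$ at least

$$\frac{y\lfloor2^sQ/\lambda\rfloor}{n(n+1)}\ge\frac{e^{\lambda^{2/3}}}{4\lambda^2(n+1)}\ge\frac{\lambda^2}{n+2}.$$

There are at most $2\log(1/c)$ admissible values of $s$. Uncovered indices exceed $H/Q$, and have mass at most $\log Q\le\lambda$. Therefore

$$\mu(A_j)\le\frac U{\lambda_j^2}+\frac{2\log(1/c)}{\lambda_j}+4+\lambda_j .$$

Sum over $j$, and use $\sum_j(4+\lambda_j)\le4\lambda_k$ together with (10). ∎

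### D. Completion of the Proof

Take expectations in (11), and apply (12), (13) and Lemma 4:

$$\mu(\mathcal N)-C\lambda_1^{-1/3}\log\frac1c\le\Big(\frac1{V_1}+\frac2{\lambda_1^2}\Big)\mathsf E_0\{U\}. \tag{15}$$

We have $\mu(\mathcal N)\ge\log\frac{H+3}{r+2}\ge\log\frac1{rc}-2$. By (5) and $r\le c^{-1/2}$,

$$\frac12\log\frac1c\le\frac{B(c)}{rc}\le\log\frac1{rc}+2 .$$

Since also $\lambda_1\le\log(1/c)$, the left side of (15) is at least $(1-C\lambda_1^{-1/3})B(c)/(rc)$. The coefficient on the right is at most $(D_0/\lambda_1)(1+C\lambda_1^{-1/3})$. By Lemma 3, the cost is at least

$$\Big(\frac{\lambda_1}{D_0}-C\lambda_1^{2/3}\Big)B(c).$$

Substituting the two values of $\lambda_1$ proves the theorem. ∎

## APPENDIX E: PROOF OF THEOREM 3

*Construction.* Define $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=e^{\mathrm{tow}(n)}$. Divide the sequences into consecutive blocks $n=1,2,\dots$, and set

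$$m_n=1+\log^*n,\qquad \eta_n=\frac{2^{-n}}{m_n\,\mathrm{tow}(n)}.$$

Block $n$ has length $m_n$, and different blocks are independent. Its first label equals 1 with probability $1/(n+1)$. Each later label in the block copies its predecessor, except for an independent flip with probability $\eta_n$. This is a Markov law with all parameters in $(0,1)$. The probability that no flip ever occurs is

$$\gamma=\prod_n(1-\eta_n)^{m_n-1}>0 .$$

*Lower bound.* Conditional on there being no flips, the blocks behave as the sequences of Example 1 with $r=1$. An interleaved procedure induces a forward procedure on these blocks. Theorem 2 and (5) give the required bound, with the factor $\gamma$.

*Upper bound.* Fix $k$, and put $n_0=\log^*(1/c)$. Then $n_0^2=o(\ell_{2k})$. For small $c$, every block from $n_0$ onward has length at least $k$, so it contains a sequence accessible to each probe.

In a first phase, the probes test every sequence in the first $n_0$ blocks, with thresholds $\pm b$ and $b=4\log(1/c)$. They stop at any alarm, and otherwise wait until all have finished. By (6), delay and false alarms in this phase contribute $O(n_0^2c\log(1/c))$ to the cost, which is negligible. The phase ends without an alarm with probability at most

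$$\frac1{n_0+1}\prod_{n\le n_0}(1-\eta_n)^{m_n-1}+c^4=\frac{(1+o(1))\gamma}{n_0+1}. \tag{16}$$

In the second phase, run Algorithm 1 on the remaining blocks, with each probe testing its first accessible sequence in each block. Use the Markov parameters of Appendix C for Example 1 with $r=n_0+1$. Moving between tests takes at most $m_{n_0+M}=O(n_0)$ idle steps. This phase uses only labels and samples that are independent of the first phase.

Conditional on no flips after block $n_0$, Lemma 1, (9) and (5) bound the cost of the second phase by

$$(1+o(1))\,\frac{\ell_{2k}}{D_0}\,(n_0+1)\,c\log\frac1c. \tag{17}$$

A flip after block $n_0$ has probability at most $1/\mathrm{tow}(n_0)\le c$. The loss in the second phase never exceeds $1+cM=O(\ell_{2k})$, so such flips contribute only $O(c\,\ell_{2k})$. Multiplying (16) and (17) completes the proof. ∎

## APPENDIX F: PROOF OF THEOREM 4

Here $\pi^*_{L,n}=1/(n+2)$. After $m$ samples, the posterior odds of sequence $n$ are $e^{W_n(m)}/n$. The rule therefore switches as soon as $e^{W_n(m)}<n/(n+1)$.

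Apply Lemma 3, continuing after $\tau$ with the same switching rule. Define

$$v_n=e^{W_n(1)}\,\mathbf 1\Big(e^{W_n(1)}<\frac n{n+1}\Big).$$

If $v_n>0$, sequence $n$ is sampled at most once. Hence $y_n(t)\ge v_n$ for all $n$ and $t$. Under $\mathsf P_0$ the variables $v_n$ are independent, and $\mathsf E_0\{v_n\}\to\beta$. Only the first $H$ sequences can be visited by time $H$. For every $t\le H$, it follows that

$$\mathsf E_0\{z(t)\}\ge\frac1{H+1}\prod_{n=1}^H\Big(1+\frac{\mathsf E_0\{v_n\}}n\Big)=H^{\beta-1+o(1)}.$$

Lemma 3 proves the first assertion.

For the second, $1-\pi^*_{U,i}$ is at most the optimal cost of abandoning sequence $i$ and searching the later ones. Those sequences are independent of the past and form Example 1 with $r=i+1$. Theorem 1 and (5) give

$$1-\pi^*_{U,i}\le C\,i\,c\log^2\frac1c .$$

We may assume $\mathsf E\{\tau\}<\infty$. At the stopping time $d\le\tau$, and the posterior error probability is at most $1-\pi^*_{U,d}$. The total cost is therefore at most $Cc\log^2(1/c)\,\mathsf E\{\tau\}$. Comparison with the first assertion gives $\mathsf E\{\tau\}\ge c^{-\beta+o(1)}$. ∎
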